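\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Canonical rank of potential sums on arbitrary 3D lattices and the exponent of matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a rectangular lattice, a sum of shifted copies of a reference potential needs no larger canonical rank than a single copy. We determine how much the rank can grow when the crystal is not aligned with the $N\times N\times N$ Cartesian grid. For any real lattice with spacing at least one mesh width, cut by a bounded number of planes and rounded to the grid, the rank grows by a factor of at most $N^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The exponent $\omega/2$ is sharp. It is attained by the cubic lattice cut by a central plane of almost any orientation, for example with normal $(1,\sqrt2,\sqrt3)$. For almost every lattice filling the box, with $L$ cells per direction and $n\ge L$ grid points per cell, the factor is $N^{o(1)}\min\{L^3,L^{2\omega-3}n^{3-\omega}\}$. It follows that, after precomputation, all such sums can be integrated against separable functions in $N^{1+o(1)}$ operations per reference term if and only if $\omega=2$. For the exact Newton kernel and unrounded charges, the same upper bounds hold for the $\varepsilon$-rank at every polynomial accuracy $\varepsilon=N^{-k}$. As $k\to\infty$, the sharp exponent of this rank is half the exponent of approximate matrix multiplication.
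\end{abstract}

\section{Introduction}\label{sec:intro}

The potential generated by a large finite crystal enters most calculations of its electronic structure. Ewald summation \cite{Ewald} and the fast multipole method \cite{GR}, applied to the $L^3$ charges of an $L\times L\times L$ sample, process each charge at least once. Khoromskaia and Khoromskij \cite{KK1} showed that this is unnecessary on a rectangular lattice. They approximate one kernel on an $N\times N\times N$ grid by a canonical tensor of rank $R$, built from Gaussians, and observe that the whole lattice sum again has rank at most $R$. Its integral against a separable function then takes $O(RN)$ operations.

In \cite{KK2} the same authors treat defects and non-rectangular geometries. They obtain bounded rank growth for a union of a few rectangular lattices, growth proportional to $L$ when the product structure fails in one variable, and growth proportional to $L^2$ when it fails in two. A general lattice and an oblique facet have no product structure in any variable. Later work avoids this case in different ways. The range-separated format \cite{BKK} compresses the smooth part of the potential and keeps the rest as a list of particles. The method of \cite{BKS} evaluates sums over lattice corners and parallelepipeds at individual points, at a cost independent of the number of particles. Neither determines the rank of the full sum, or decides whether a calculus of 1D complexity exists for general crystals on a Cartesian grid.

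In this paper we show that both questions are governed by the exponent $\omega$ of matrix multiplication. Let the lattice spacing be at least $n\ge1$ mesh widths, and put $L=N/n$. For every real lattice, cut by a bounded number of arbitrary planes, the rank of the assembled sum is at most $R\,N^{o(1)}F(n,L)$, where
\begin{equation}\label{eq:F}
F(n,L)=\begin{cases}
(nL)^{\omega/2}, & n\le L,\\
L^{2\omega-3}\,n^{3-\omega}, & L\le n\le L^2,\\
L^3, & L^2\le n
\end{cases}
\end{equation}
(Theorem~\ref{thm:upper}). In all cases $F\le N^{\omega/2}$. The bound $\omega<2.3712$ of \cite{Dupont} makes this $O(N^{1.186})$. The recent bound $\omega\le9/4$ of \cite{OAI} (see also \cite{ABZ}) makes it at most $N^{9/8}$. For fixed $n$, the factor $L^2$ of \cite{KK2} is thus replaced by $L^{9/8+o(1)}$, with no alignment assumed. Our proofs do not depend on the value of $\omega$.

Conversely, non-rectangular crystals contain matrix multiplication. A cubic lattice with a rhombohedral strain of size $1/L$, resolved with $n=L$, has exactly the tensor of $L\times L$ matrix multiplication as its pattern of occupied cells (Theorem~\ref{thm:rhomb}). This behaviour is typical. For $n\ge L$, the bound \eqref{eq:F} is attained up to $N^{o(1)}$ by almost every lattice (Theorem~\ref{thm:generic}). For $n=1$ it is attained by the cubic lattice with one facet of almost any orientation (Theorem~\ref{thm:facet}). Hence a calculus of complexity $N^{1+o(1)}$ exists for all such crystals precisely when $\omega=2$ (Corollary~\ref{cor:equiv}). Our operation counts are asymptotic, and they exclude precomputation that depends only on the crystal and the kernel.

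These statements concern exact ranks, with the charges moved to the grid as in \cite{KK1,KK2}. We also treat the exact Newton kernel with charges at their true positions. At any accuracy $N^{-k}$, its $\varepsilon$-rank obeys the same upper bound. As $k\to\infty$, its worst-case exponent tends to $\omega_*/2$, where $\omega_*\in[2,\omega]$ is the exponent of matrix multiplication with polynomially small error (Theorem~\ref{thm:eps}). We do not prove that $\omega_*=\omega$.

The upper bound rests on a decomposition of the tensor of the equation $y_1+y_2+y_3=0$, with the variables in three different approximate groups, into matrix products (Theorem~\ref{thm:core}). For finite groups, decompositions of this kind are known from the classification of tripartite stabilizer states \cite{BFG,WJ}. Ruzsa's covering lemma, our main tool, was applied to the 3SUM problem for sets of small doubling in \cite{ABF}; see also \cite{JX}. For arbitrary sets of $N$ integers of polynomial size, the hashing argument of \cite{KPS} gives rank $N^{3/2+o(1)}$, which is what our bound would give if $\omega$ were $3$. Our lower bounds use a unique-representation argument related to the triple product property of Cohn and Umans \cite{CU}.

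The paper is organized as follows. In \S\ref{sec:prelim} we define the tensors and recall the facts needed about matrix multiplication. The upper bounds are proved in \S\ref{sec:upper} and the lower bounds in \S\ref{sec:lower}. The Conclusions list what remains open, and the Appendix contains two analytic lemmas on the Newton kernel.

\section{Tensor representation of lattice sums}\label{sec:prelim}

\subsection{Problem setting}

We identify a third order tensor $\mathbf T$ with the trilinear form
\[
\mathbf T(g_1,g_2,g_3)=\sum_x\mathbf T(x)\,g_1(x_1)g_2(x_2)g_3(x_3).
\]
Its canonical rank, $\rank\mathbf T$, is taken over $\C$. For a real tensor, passing to real factors increases it at most fourfold. We write $\rank_\varepsilon\mathbf T$ for the least rank of a tensor within $\varepsilon$ of $\mathbf T$ in every entry. We write $\cost\mathbf T$ for the least number of arithmetic operations in a straight-line program, with arbitrary constants, that computes $\mathbf T(g_1,g_2,g_3)$ from $g_1,g_2,g_3$.

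A \emph{restriction} of $\mathbf T$ is a tensor $\mathbf T\times_1T_1\times_2T_2\times_3T_3$ with arbitrary matrices $T_i$. It is \emph{bounded} if all entries of the $T_i$ have modulus at most $1$. Canonical and Tucker ranks are subadditive and do not increase under restriction.

Lengths are measured in mesh widths. The box $\Omega=[0,N)^3$ consists of the cells $x+[0,1)^3$ with $x\in I^3$, $I=\{0,\dots,N-1\}$. We take $N$ large throughout. For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm.

\begin{definition}
Let $1\le n\le N$ and $L=N/n$. A \emph{crystal of type $(n,L,f)$} is a set $S=\Lambda\cap\Omega\cap\Pi$. Here $\Lambda$ is a translate of a lattice in $\R^3$ whose points are at Euclidean distance at least $n$ from each other, and $\Pi$ is an intersection of at most $f$ open or closed half-spaces. The \emph{occupancy tensor} of $S$ is
\[
\chi_S(x)=\#\big(S\cap(x+[0,1)^3)\big),\qquad x\in I^3 .
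\]
\end{definition}

Let $\mathbf P$ be a reference tensor indexed by $\{1-N,\dots,N-1\}^3$. We consider two potentials:
\begin{equation}\label{eq:potentials}
\mathbf P_S(x)=\sum_{x'\in I^3}\mathbf P(x-x')\chi_S(x'),\qquad
\mathbf V_S(x)=\sum_{\lambda\in S}\int_{x+[0,1)^3}\frac{dy}{\|y-\lambda\|}.
\end{equation}
The first is the assembled sum of \cite{KK1,KK2}, with each charge moved to the centre of its cell. The second is the exact Newton potential projected onto piecewise constants.

\begin{lemma}\label{lem:factor}
We have $\rank\mathbf P_S\le\rank\mathbf P\cdot\rank\chi_S$. Equality holds when $\mathbf P(x)$ is the integral of one Gaussian $e^{-t^2\|y\|^2}$, $t>0$, over $x+[-\frac12,\frac12]^3$.
\end{lemma}

\begin{proof}
Each rank-one term of $\mathbf P$ gives a restriction of $\chi_S$ by three Toeplitz matrices. For a Gaussian these matrices are invertible, by Lemma~\ref{lem:inverse}(a).
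\end{proof}

Thus $\rank\chi_S$ is exactly the largest factor by which summation over $S$ can increase the rank, and every single term of a Gaussian quadrature attains it.

\subsection{Matrix multiplication tensors}

Let $\mm{a,b,c}$ be the form $\operatorname{tr}(G_1G_2G_3)$ on matrices of sizes $a\times b$, $b\times c$ and $c\times a$. The exponent $\omega\in[2,3]$ is the infimum of all $\tau$ with $\rank\mm{m,m,m}=O(m^\tau)$. We use three classical facts; see \cite[Chapters 7, 14, 15]{BCS}.
\begin{itemize}
\item[(M1)] For every $\eta>0$, the rank and the cost of $\mm{m,m,m}$ are $O(m^{\omega+\eta})$.
\item[(M2)] A direct sum of $G\ge1$ copies of $\mm{a,b,c}$ has rank at least $G(abc)^{\omega/3}$ (Sch\"onhage's asymptotic sum inequality).
\item[(M3)] $\rank\mathbf T\le C\cost\mathbf T$ with an absolute constant $C$ (Strassen; Baur and Strassen).
\end{itemize}
The exponent of approximate matrix multiplication is defined by
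\[
\omega_*=\sup_{k>0}\ \limsup_{m\to\infty}\frac{\log\rank_{m^{-k}}\mm{m,m,m}}{\log m}.
\]
Each unfolding of $\mm{m,m,m}$ contains an identity matrix of order $m^2$. This matrix stays invertible under entrywise perturbations smaller than $m^{-2}$. Hence $2\le\omega_*\le\omega$.

\begin{definition}
A tensor is an \emph{$(N,M)$-sum} if it is a sum of $G$ bounded restrictions of $\mm{a,b,c}$, for some positive integers with
\[
G\max\{ab,bc,ca\}\le N,\qquad G\,abc\le M .
\]
\end{definition}

For $2\le\tau\le3$ put
\[
\Phi_\tau(N,M)=\min\{M,\ M^{\tau-2}N^{3-\tau},\ N^{\tau/2}\}.
\]
This is nondecreasing in $\tau$, and $\Phi_\omega(nL,L^3)=F(n,L)$.

\begin{lemma}\label{lem:sum}
For all $\eta,k>0$, every $(N,M)$-sum $\mathbf T$ satisfies
\[
\rank\mathbf T\le C_\eta N^\eta\,\Phi_\omega(N,M),\qquad
\rank_{N^{-k}}\mathbf T\le C_{\eta,k}N^\eta\,\Phi_{\omega_*}(N,M).
\]
\end{lemma}

\begin{proof}
By symmetry assume $a\le b\le c$, so that $a^2\le N$. Cutting the matrices into blocks writes $\mathbf T$ as a sum of $G'\le4Gbc/a^2$ bounded restrictions of $\mm{a,a,a}$. For $2\le\tau\le3$,
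\begin{equation}\label{eq:blocks}
\tfrac14G'a^\tau\le Gbc\,a^{\tau-2}=(Gbc)^{3-\tau}(Gabc)^{\tau-2}\le\Phi_\tau(N,M).
\end{equation}
The first bound now follows from (M1).

For the second bound, if $a\le N^\eta$ use the exact decomposition with $a^3\le N^\eta a^{\omega_*}$ terms. Otherwise approximate $\mm{a,a,a}$ with rank $O(a^{\omega_*+\eta})$ and error $a^{-(k+4)/\eta}\le N^{-k-4}$. The error in $\mathbf T$ is then at most $G'a^6N^{-k-4}\le4N^{-k-1}$.
\end{proof}

\section{Canonical decomposition for sums on arbitrary lattices}\label{sec:upper}

\subsection{A linear equation on three approximate groups}

For $X\subset\Z^D$, let $rX$ denote the $r$-fold sumset. A finite set $X=-X$ containing $0$ is a \emph{$K$-approximate group} if $2X$ is covered by $K$ translates of $X$. In that case $rX$ is covered by $K^{r-1}$ translates of $X$.

\begin{theorem}\label{thm:core}
Let $X_1,X_2,X_3\subset\Z^D$ be $K$-approximate groups, $K\ge2$, with at most $N$ elements each. Suppose that no element of $\Z^D$ has more than $M$ representations $y_1+y_2+y_3$ with $y_i\in X_i$. Let $\mathbf T$ be the indicator tensor of
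\[
H=\{y\in X_1\times X_2\times X_3:\ y_1+y_2+y_3=0\}.
\]
Then, with an absolute constant $C$, the tensor $\mathbf T$ is a $(K^CN,K^CM)$-sum, and $\cost\mathbf T\le C_\eta(K^CN)^{\omega/2+\eta}$ for every $\eta>0$.
\end{theorem}

The pairwise intersections of the three sets will supply the matrix indices. Their common intersection gives a convolution, which is diagonalized by interpolation.

\begin{proof}
In this proof, $\lesssim$ hides a factor $K^C$.

\emph{Step 1: coverings.} Put
\[
Y_i^{(r)}=\bigcap_{j\ne i}rX_j,\qquad Z^{(r)}=\bigcap_{j}rX_j,\qquad Y_i=Y_i^{(2)},\qquad Z=Z^{(2)} .
\]
A nonempty intersection of translates of several of the $X_j$ lies in a translate of the intersection of the corresponding sets $X_j-X_j=2X_j$. Therefore, for each fixed $r$,
\begin{equation}\label{eq:growth}
|Y_i^{(r)}|\lesssim|Y_i|,\qquad |Z^{(r)}|\lesssim|Z| .
\end{equation}
We also use Ruzsa's covering lemma \cite{TV}. For nonempty finite sets $E,W$, take a maximal $E'\subset E$ for which the translates $e+W$, $e\in E'$, are disjoint. Then
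\begin{equation}\label{eq:ruzsa}
|E'|\le|E+W|/|W|,\qquad E\subset E'+W-W .
\end{equation}

Consider the set
\[
W=\{(p-q,\ s-p,\ q-s):\ p\in Y_3,\ q\in Y_2,\ s\in Y_1\}\subset4X_1\times4X_2\times4X_3 .
\]
Two triples $(p,q,s)$ give the same point only if they differ by $(z,z,z)$ with $z\in Z^{(4)}$. Hence $|W|\gtrsim|Y_1||Y_2||Y_3|/|Z|$.

The elements of $H+W$ are triples in $5X_1\times5X_2\times5X_3$ with sum zero, so there are $\lesssim M$ of them. If two of them have the same $i$th component, their other two components differ by $y$ and $-y$ with $y\in Y_i^{(10)}$. So their number is also $\lesssim N|Y_i|$ for each $i$. By \eqref{eq:ruzsa} there is $B\subset H$ with $H\subset B+W-W$ and
\begin{equation}\label{eq:B}
|B|\lesssim\frac{|Z|}{|Y_1||Y_2||Y_3|}\,\min\{M,\ N|Y_1|,\ N|Y_2|,\ N|Y_3|\}.
\end{equation}

Next apply \eqref{eq:ruzsa} with $Z$ in place of $W$. Together with \eqref{eq:growth}, this gives sets $\mathcal P\subset2Y_3$, $\mathcal Q\subset2Y_2$ and $\mathcal S\subset Y_1^{(14)}$ such that
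\begin{gather}
2Y_3\subset\mathcal P+2Z,\qquad 2Y_2\subset\mathcal Q+2Z,\qquad Y_1^{(14)}\subset\mathcal S+2Z,\label{eq:cover}\\
|\mathcal P|\lesssim|Y_3|/|Z|,\qquad|\mathcal Q|\lesssim|Y_2|/|Z|,\qquad|\mathcal S|\lesssim|Y_1|/|Z|.\label{eq:nets}
\end{gather}

\emph{Step 2: counting each solution once.} Let $y_1$ be the first component of some element of $H$. By $H\subset B+W-W$ and \eqref{eq:cover}, we can write
\[
y_1=t_1+p-q+z,\qquad t\in B,\quad p\in\mathcal P,\quad q\in\mathcal Q,\quad z\in4Z .
\]
Select one such quadruple $(t,p,q,z)$ for each $y_1$. Likewise, for each $\sigma\in Y_1^{(14)}$ select one pair $(s,z')\in\mathcal S\times2Z$ with $\sigma=s+z'$.

Let $y\in H$, and let $(t,p,q,z)$ be the quadruple selected for $y_1$. Since the components of both $y$ and $t$ sum to zero,
\[
\sigma:=y_2-t_2+p=t_3-y_3+q-z\ \in\ 6X_2\cap14X_3\subset Y_1^{(14)} .
\]
With the pair $(s,z')$ selected for $\sigma$, we obtain
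\begin{equation}\label{eq:param}
y=(t_1+p-q+z,\ \ t_2+s-p+z',\ \ t_3+q-s-z-z').
\end{equation}
No other selected quadruple and pair give $y$, because $y_1$ determines the quadruple and then $y_2$ determines $s+z'$. Conversely, every triple \eqref{eq:param} has sum zero.

Extend each $g_i$ by zero outside $X_i$. Put $\alpha^t_{qp}(z)=g_1(t_1+p-q+z)$ if $(t,p,q,z)$ is selected, and $\beta^t_{ps}(z')=g_2(t_2+s-p+z')$ if $(s,z')$ is selected. Otherwise set these numbers to zero. We have shown that
\begin{equation}\label{eq:form}
\mathbf T(g_1,g_2,g_3)=\sum_{t\in B}\ \sum_{p,q,s}\ \sum_{z\in4Z,\,z'\in2Z}
\alpha^t_{qp}(z)\,\beta^t_{ps}(z')\,g_3(t_3+q-s-z-z').
\end{equation}

\emph{Step 3: diagonalizing the convolution.} Let $E=6Z$. The functions $e^{\ii w\cdot\xi}$, $w\in E$, are linearly independent on the torus. Choose points $\xi_1,\dots,\xi_{|E|}$ that maximize $|\det[e^{\ii w\cdot\xi_j}]|$. By Cramer's rule, the Lagrange functions $\sum_{w\in E}l_j(w)e^{\ii w\cdot\xi}$ of these points are bounded by $1$. Hence so are their Fourier coefficients $l_j(w)$. Interpolating $e^{\ii v\cdot\xi}$ gives
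\[
\sum_je^{\ii v\cdot\xi_j}\,l_j(w)=\delta_{vw},\qquad v,w\in E .
\]
Using this with $v=z+z'$ turns \eqref{eq:form} into
\[
\sum_{t,j}\ \sum_{p,q,s}
\Big(\sum_z e^{\ii z\cdot\xi_j}\alpha^t_{qp}(z)\Big)
\Big(\sum_{z'}e^{\ii z'\cdot\xi_j}\beta^t_{ps}(z')\Big)
\Big(\sum_{w\in E}l_j(w)\,g_3(t_3+q-s-w)\Big).
\]
This is a sum of $G=|B||E|\lesssim|B||Z|$ bounded restrictions of $\mm{a,b,c}$, where $a=|\mathcal Q|$, $b=|\mathcal P|$ and $c=|\mathcal S|$. By \eqref{eq:B} and \eqref{eq:nets}, each of $Gab$, $Gbc$, $Gca$ is $\lesssim N$, and $Gabc\lesssim M$.

For the cost, use instead the points $\xi_j=(j-1)\xi$, with $\xi$ chosen so that the numbers $e^{\ii w\cdot\xi}$, $w\in E$, are distinct. Then $[e^{\ii w\cdot\xi_j}]$ is a Vandermonde matrix. It, its inverse and their transposes can be applied in $O(|E|\log^2(2|E|))$ operations \cite{CKL}. All the bracketed sums therefore take $\lesssim N\log^2N$ operations. The $G$ traces are computed within the stated bound by (M1) and \eqref{eq:blocks}.
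\end{proof}

\subsection{Reduction of a crystal to linear equations}

To treat charges off the grid, we need weighted versions of $\chi_S$. For a product of intervals $J\subset[0,1)^3$ and $\kappa\in\R^3$, put
\[
\chi_{J,\kappa}(x)=\sum_{\lambda\in S\cap(x+J)}e^{\ii\kappa\cdot(\lambda-x)},\qquad x\in I^3 .
\]
The choice $J=[0,1)^3$, $\kappa=0$ gives $\chi_S$.

\begin{lemma}\label{lem:reduce}
Let $S$ be a crystal of type $(n,L,f)$. Then $\chi_{J,\kappa}$ is a sum of at most $C\log^{f+6}N$ tensors, each of which is a $(CN,CL^3)$-sum. Here $C$ depends only on $f$. Each of these tensors has cost at most $C_{f,\eta}N^{\omega/2+\eta}$ for every $\eta>0$.
\end{lemma}

\begin{proof}
All implied constants depend only on $f$.

\emph{Step 1: locating the lattice point.} Write $\Lambda=\lambda_0+A\Z^3$, where the columns of $A$ form a reduced basis. The product of their lengths is $O(|\det A|)$, see \cite{Cassels}, and each length is at least $1$. By Cramer's rule, $\|A^{-1}\|=O(1)$. With the floor taken componentwise, define
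\[
u_i(\ell)=\lfloor \ell\,A^{-1}e_i\rfloor\in\Z^3,\qquad \ell\in\Z,\quad i=1,2,3 .
\]
If $\lambda_0+A\mathbf k\in x+[0,1)^3$, then the integer vector $d=\mathbf k-\sum_iu_i(x_i)$ is within $O(1)$ of $-A^{-1}\lambda_0$. So it lies in a set of $O(1)$ vectors that does not depend on $x$. For $d$ in this set, put
\[
\lambda_d(x)=\lambda_0+Ad+\sum_iAu_i(x_i).
\]
Then
\[
\chi_{J,\kappa}(x)=\sum_de^{\ii\kappa\cdot(\lambda_d(x)-x)}\ \mathbf 1\big[\lambda_d(x)-x\in J,\ \ \lambda_d(x)\in\Pi\big].
\]
Fix $d$. The exponential is a product of three univariate factors of modulus $1$. The indicator imposes at most $f+6$ affine inequalities on the vector $\zeta=(x_i,u_i(x_i))_{i=1}^3\in\Z^{12}$, whose entries are $O(N)$.

\emph{Step 2: replacing inequalities by equations.} Each of these inequalities can be given integer coefficients of size $N^{O(1)}$. To see this, require $c_0+c\cdot\zeta\ge0$ at the accepted points $\zeta$ and $c_0+c\cdot\zeta\le-1$ at the rejected ones. This finite system in $(c_0,c)\in\R^{13}$ is feasible. A minimal face of its solution set is given by a subsystem of equations. Solve it by Cramer's rule and multiply by the modulus of the denominator.

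The inequality now reads $\varphi_1(x_1)+\varphi_2(x_2)+\varphi_3(x_3)\ge0$. Here $\varphi_i(\ell)$ is an integer affine function of $(\ell,u_i(\ell))$, and $|\varphi_i|<2^r$ on $I$ with $r=O(\log N)$. We compare binary prefixes, a device used for weighted subgraph problems in \cite{VW}. Put $s_j=\sum_i\lfloor\varphi_i(x_i)/2^j\rfloor$. Then
\[
s_j=2s_{j+1}+b_{1j}+b_{2j}+b_{3j},
\]
where $b_{ij}\in\{0,1\}$ depends only on $x_i$. In particular, $s_{j+1}\ge0$ implies $s_j\ge0$. Since also $s_r\le0$,
\begin{equation}\label{eq:prefix}
\mathbf 1[s_0\ge0]=\mathbf 1[s_r=0]+\sum_{j=0}^{r-1}\mathbf 1[s_{j+1}=-1]\ \mathbf 1[b_{1j}+b_{2j}+b_{3j}\ge2].
\end{equation}
The last indicator is a sum of four products of univariate indicators.

Multiply the expansions \eqref{eq:prefix} of all the inequalities. In addition, split according to the value of
\begin{equation}\label{eq:pin}
\sum_i\lfloor Au_i(x_i)-x_ie_i\rfloor\in\Z^3 .
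\end{equation}
Only $O(1)$ values occur when $\lambda_d(x)-x\in J$. Altogether, $\chi_{J,\kappa}$ becomes a sum of $O(\log^{f+6}N)$ tensors
\begin{equation}\label{eq:piece}
\rho_1(x_1)\rho_2(x_2)\rho_3(x_3)\ \mathbf 1\big[\psi_1(x_1)+\psi_2(x_2)+\psi_3(x_3)=0\big],\qquad|\rho_i|\le1 .
\end{equation}
Here $\psi_i:\Z\to\Z^D$, $D\le f+9$, is the floor of a real affine function of $(\ell,u_i(\ell))$. Three components of $\sum_i\psi_i(x_i)$ agree with \eqref{eq:pin} up to a constant.

\emph{Step 3: approximate groups.} Fix $i$ and write $\psi=\psi_i$. Since $u_i(\ell+\ell')-u_i(\ell)-u_i(\ell')\in\{0,1\}^3$, the set
\[
\Delta=\{\psi(\ell+\ell')-\psi(\ell)-\psi(\ell'):\ \ell,\ell'\in\Z\}
\]
has at most $8\cdot3^D$ elements. By its definition,
\begin{gather*}
\psi(\ell)+\psi(\ell')\in\psi(\ell+\ell')-\Delta,\qquad
-\psi(\ell)\in\psi(-\ell)-\psi(0)+\Delta,\\
\psi(\ell+jN)\in\psi(\ell)+\psi(jN)+\Delta .
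\end{gather*}
Let $X_i=\psi(I)\cup(-\psi(I))\cup\{0\}$. The first two relations cover $2X_i$ by $O(1)$ translates of $\{\psi(\ell):|\ell|<2N\}$. The third covers this last set by $O(1)$ translates of $\psi(I)$. So $X_i$ is an $O(1)$-approximate group with at most $2N+1$ elements, and $X_i$ is itself covered by $O(1)$ translates of $\psi_i(I)$.

If $\sum_i\psi_i(x_i)$ has a prescribed value, then so has \eqref{eq:pin}. Thus $x$ lies within $O(1)$ of a fixed translate of $A\Z^3$, which leaves $O(L^3)$ choices of $x\in I^3$. Consequently, every element of $\Z^D$ has $O(L^3)$ representations in $X_1+X_2+X_3$.

Theorem~\ref{thm:core} now applies with $K=O(1)$ and $M=O(L^3)$. The tensor \eqref{eq:piece} arises from the tensor of that theorem by the substitution $y_i=\psi_i(x_i)$ and multiplication by the $\rho_i$. This keeps the restrictions bounded and adds $O(N)$ operations.
\end{proof}

\subsection{Rank and complexity bounds}

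\begin{theorem}\label{thm:upper}
For all $f\ge0$ and $\eta,k>0$ there is a constant $C$ such that the following holds for every crystal $S$ of type $(n,L,f)$.

(A) $\rank\chi_S\le CN^\eta F(n,L)\le CN^{\omega/2+\eta}$. Hence $\rank\mathbf P_S\le CRN^\eta F(n,L)$ for every reference tensor $\mathbf P$ of rank $R$.

(B) The exact Newton potential satisfies
\[
\rank_{N^{-k}}\mathbf V_S\le CN^\eta\,\Phi_{\omega_*}(N,L^3)\le CN^\eta F(n,L).
\]

(C) $\cost\mathbf P_S\le CRN^{\omega/2+\eta}$ for every $\mathbf P$ of rank $R$. Moreover, some tensor within $N^{-k}$ of $\mathbf V_S$ in every entry has cost at most $CN^{\omega/2+\eta}$.
\end{theorem}

\begin{proof}
Part (A) follows from Lemmas~\ref{lem:reduce}, \ref{lem:sum} and \ref{lem:factor}. The logarithms are absorbed by using a smaller $\eta$.

By Lemma~\ref{lem:offgrid}, $\mathbf V_S$ is within $N^{-k-1}$ of a sum of $O(\log^8N)$ restrictions of tensors $\chi_{J,\kappa}$. The restricting matrices are Toeplitz with entries of size $N^{O(1)}$, so they magnify entrywise errors by at most $N^{O(1)}$. Part (B) follows from Lemma~\ref{lem:reduce} and the second bound of Lemma~\ref{lem:sum}, used with a sufficiently large accuracy exponent.

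For (C), apply the Toeplitz matrices to $g_1,g_2,g_3$ by the FFT and use the cost bound of Lemma~\ref{lem:reduce}.
\end{proof}

\begin{remark}
The bounds are additive over signed sums of crystals. Polyhedral grains, twins, voids, inclusions of another lattice and sublattices of vacancies each contribute one term, whatever their orientation. A single vacancy or impurity adds at most $R$ to $\rank\mathbf P_S$. Since $\mathbf P$ is arbitrary, part (A) applies to the reference tensors of all the kernels considered in \cite{KK2}.
\end{remark}

\section{Lower rank bounds for non-rectangular geometries}\label{sec:lower}

\subsection{A rhombohedral lattice}

\begin{theorem}\label{thm:rhomb}
Let $m\ge2$ and $N=m^2$. Let $\Lambda_m$ be the lattice generated by $(m,0,1)$, $(1,m,0)$ and $(0,1,m)$. Then the occupancy tensor of $\Lambda_m\cap\Omega$ is $\mm{m,m,m}$.

Consequently, for each fixed $f\ge0$, the maximum of $\rank\chi_S$ over all crystals in $[0,N)^3$ with at most $f$ cutting planes is $N^{\omega/2+o(1)}$.
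\end{theorem}

\begin{proof}
The lattice points are $x=(mi+j,\ mj+l,\ ml+i)$ with $i,j,l\in\Z$. They lie in $\Omega$ when $0\le i,j,l<m$. Conversely, if $x\in\Omega$, then
\[
(m^3+1)\,i=m^2x_1-mx_2+x_3\in[m-m^3,\ m^4-1].
\]
So $0\le i<m$, and the same holds for $j$ and $l$. Reading each coordinate as a pair of digits in base $m$, the occupied cells are $((i,j),(j,l),(l,i))$. This is the tensor $\mm{m,m,m}$.

For general $N$, take $m=\lfloor\sqrt N\rfloor$ and restrict to $[0,m^2)^3$. By (M2) the rank is at least $m^\omega$. Theorem~\ref{thm:upper} gives the matching upper bound.
\end{proof}

\subsection{Typical lattices}

\begin{theorem}\label{thm:generic}
For Lebesgue almost every $A\in\R^{3\times3}$ and every $\eta>0$ there are $c,C,L_0>0$ with the following property. Let $n\ge L\ge L_0$, let $N=nL$ be an integer, and let $\Lambda$ be any translate of $nA\Z^3$. Then $S=\Lambda\cap\Omega$ satisfies
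\[
cN^{-\eta}F(n,L)\le\rank\chi_S\le CN^{\eta}F(n,L),
\]
and every Tucker rank of $\chi_S$ is at least $cN^{-\eta}\min\{L^3,N\}$.
\end{theorem}

\begin{proof}
The spacing of $\Lambda$ is at least a constant times $n$, so the upper bound follows from Theorem~\ref{thm:upper}. It suffices to prove the lower bounds with $N^{-12\eta}$ in place of $N^{-\eta}$, for small $\eta$. Constants may depend on $A$ and $\eta$.

\emph{Step 1: lattice vectors near the coordinate planes.} For $H\ge1$ and $0<h\le1$ put
\[
U_i(H,h)=\{u\in A\Z^3:\ |u|\le H,\ |u_i|\le h\}.
\]
Let $\nu(H,h)$ be the number of nonzero triples $(d^1,d^2,d^3)$ with $d^i\in U_i(H,h)$ and $d^1+d^2+d^3=0$.

Choose $A$ uniformly from a closed cube of invertible matrices. Countably many such cubes cover all invertible matrices. For $\mathbf k\in\Z^3\setminus\{0\}$, the event $|(A\mathbf k)_i|\le h$ has probability $O(h/|\mathbf k|)$. Events with different $i$ involve different rows of $A$ and are independent. Summing over vectors of length $O(H)$, with nonzero denominators, gives $\mathbb E(|U_i(H,h)|-1)\lesssim hH^2$ and
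\[
\mathbb E\,\nu(H,h)\lesssim\sum_{\mathbf k,\mathbf k'}\frac{h^3}{|\mathbf k||\mathbf k'||\mathbf k+\mathbf k'|}+\sum_{\mathbf k}\frac{h^2}{|\mathbf k|^2}\lesssim h^3H^3+h^2H .
\]
Here the second sum accounts for the triples with one zero member, and the sum over $\mathbf k'$ is estimated by the Cauchy--Schwarz inequality.

Divide each of these random variables by $(H/h)^\eta$ times its bound, and sum over dyadic $H$ and $h$. The sum has finite expectation. By monotonicity, almost every $A$ therefore satisfies, for all $\eta$, $H$ and $h$,
\begin{equation}\label{eq:metric}
|U_i(H,h)|\lesssim1+(H/h)^\eta hH^2,\qquad \nu(H,h)\lesssim(H/h)^\eta(h^3H^3+h^2H).
\end{equation}

\emph{Step 2: sets with unique sums.} Put $\varrho=N^{1-\eta}$ and $m=\max\{1,L^2/n\}$. We may assume that $\varrho/n$ exceeds a large constant. Otherwise $L^3\lesssim N^{3\eta}$, and the claims follow from $\chi_S\ne0$. For $1\le r\le8$ define
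\[
U_i^{(r)}=\{u\in nA\Z^3:\ |u|\le r\varrho,\ |u_i|\le r\},\qquad U_i=U_i^{(1)} .
\]
A symmetric convex body of volume $v$ contains at least $v/(8\det\Gamma)$ points of a lattice $\Gamma\subset\R^3$, by van der Corput's theorem \cite{Cassels}. Together with \eqref{eq:metric} for $H=8\varrho/n$ and $h=8/n$, this gives
\[
N^{-2\eta}m\lesssim|U_i|\le|U_i^{(8)}|\lesssim N^\eta m .
\]
Since $n\ge L$, the same $H$ and $h$ give $\nu\lesssim N^\eta(N^{-3\eta}+N^{-1/2})$. So $\nu=0$ for large $N$. That is, three vectors $d^i\in U_i^{(8)}$ sum to zero only if they all vanish.

Let $Q$ be the cube of side $\varrho$ at the centre of $\Omega$. Choose a maximal set $B\subset\Lambda\cap Q$ in which no two distinct points differ by an element of $U_1^{(8)}+U_2^{(8)}+U_3^{(8)}$. By maximality,
\[
|B|\gtrsim(\varrho/n)^3\,(N^\eta m)^{-3}=N^{-6\eta}L^3m^{-3}.
\]

\emph{Step 3: extracting matrix products.} For real $s$, let $J(s)$ be the union of the unit grid intervals that meet $[s-1,s+1]$. Then $J(s)\subset[s-2,s+2]$. Take $p,p',p''\in B$ and vectors $v^1,w^1\in U_1$, $u^2,w^2\in U_2$, $u^3,v^3\in U_3$. Consider the number of points of $S$ in the box
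\begin{equation}\label{eq:box}
J\big((p+u^2+u^3)_1\big)\times J\big((p'+v^3+v^1)_2\big)\times J\big((p''+w^1+w^2)_3\big)\subset\Omega .
\end{equation}
As a tensor in the three indices $(p,u^2,u^3)$, $(p',v^3,v^1)$ and $(p'',w^1,w^2)$, this number is a restriction of $\chi_S$.

Suppose that $\lambda\in S$ lies in \eqref{eq:box}. Define $u^1$, $v^2$ and $w^3$ by
\[
\lambda=p+u^1+u^2+u^3=p'+v^1+v^2+v^3=p''+w^1+w^2+w^3 .
\]
Then $|u^1_1|\le2$ and $|u^1|\le5\varrho+2$, so $u^1\in U_1^{(7)}$. Likewise $v^2\in U_2^{(7)}$ and $w^3\in U_3^{(7)}$. Hence all the differences $u^i-v^i$ and $u^i-w^i$ lie in $U_i^{(8)}$. The choice of $B$ forces $p=p'=p''$. Then $\nu=0$ forces $u^i=v^i=w^i$ for all $i$.

So the box contains no point of $S$ unless $p=p'=p''$, $v^1=w^1$, $u^2=w^2$ and $u^3=v^3$. In that case it contains exactly one, namely $p+v^1+u^2+u^3$. The restriction is therefore a direct sum of $|B|$ copies of $\mm{|U_2|,|U_3|,|U_1|}$. By (M2),
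\[
\rank\chi_S\ge|B|\,(|U_1||U_2||U_3|)^{\omega/3}\gtrsim N^{-12\eta}L^3m^{\omega-3}=N^{-12\eta}F(n,L).
\]
The Tucker ranks of the direct sum are $|B||U_i||U_j|\gtrsim N^{-10\eta}L^3/m$, and $L^3/m=\min\{L^3,N\}$.
\end{proof}

\subsection{The cubic lattice with an oblique facet}

\begin{definition}
A vector $\alpha\in\R^3$ is \emph{Diophantine} if for every $\eta>0$ there is $c>0$ such that all $p\in\Z^3\setminus\{0\}$ satisfy
\begin{equation}\label{eq:dioph}
|\alpha\cdot p|\ge c|p|^{-2-\eta},\qquad \max_{i,j}|\alpha_ip_i-\alpha_jp_j|\ge c|p|^{-1/2-\eta}.
\end{equation}
\end{definition}

Almost every $\alpha$ is Diophantine, by the Borel--Cantelli lemma. Explicit examples come from Schmidt's theorem \cite{Schmidt}: if $1,\theta_1,\theta_2$ are real algebraic numbers, linearly independent over $\mathbb Q$, then for every $\eta>0$ and all nonzero $q\in\Z^2$ and $\ell\in\Z$,
\[
\operatorname{dist}(q_1\theta_1+q_2\theta_2,\Z)\ge c_\eta|q|^{-2-\eta},\qquad
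\max_i\operatorname{dist}(\ell\theta_i,\Z)\ge c_\eta|\ell|^{-1/2-\eta}.
\]
Apply the first bound to $(\sqrt2,\sqrt3)$ and the second to $(1/\sqrt2,1/\sqrt3)$. It follows that $(1,\sqrt2,\sqrt3)$ is Diophantine.

Let $S_\alpha$ be the set of cell centres $y\in\Omega$ with $\alpha\cdot(y-y_0)\le0$, where $y_0$ is the centre of $\Omega$. This is a crystal of type $(1,N,1)$.

\begin{theorem}\label{thm:facet}
If $\alpha$ is Diophantine, then $\rank\chi_{S_\alpha}=N^{\omega/2+o(1)}$.

More precisely, let $0<\eta<1/10$ and $m=\lfloor N^{1/2-2\eta}\rfloor$. For large $N$, the tensor $\mm{m,m,m}$ is the difference of two subtensors of $\chi_{S_\alpha}$ that use only cells in $[N/4,3N/4]^3$.
\end{theorem}

\begin{proof}
The first claim follows from the second, (M2) and Theorem~\ref{thm:upper}.

Scale $\alpha$ so that $\sum_i|\alpha_i|=1$, and shift the indices so that a central cell has index $0$. The occupancy tensor becomes $\chi(x)=\mathbf 1[\alpha\cdot x\le t]$ with $|t|\le1$. Put $\delta=N^{-1/2-\eta}$.

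We first isolate a thin layer at the facet. By the pigeonhole principle and \eqref{eq:dioph}, there is $q\in\Z^3$ with $|q|\lesssim\delta^{-1/2}$ and $\delta^{1+\eta}\lesssim\alpha\cdot q\le\delta$. Among the integer multiples of $q$, choose $x'$ and $x''$ with
\[
|\alpha\cdot x'-(t-5\delta)|\le\delta,\qquad|\alpha\cdot x''-(t+5\delta)|\le\delta .
\]
Their lengths are $O(\delta^{-3/2-\eta})=o(N)$. The difference $\chi(x+x')-\chi(x+x'')$ equals $1$ if $|\alpha\cdot x|\le3\delta$, and equals $0$ if $|\alpha\cdot x|>6\delta$.

Next put
\[
U_i=\{u\in\Z^3:\ u_i=0,\ |u|\le N/20,\ |\alpha\cdot u|\le\delta\}.
\]
There are $\gtrsim N^2$ integer vectors $u\in[0,N/20]^3$ with $u_i=0$, and their values $\alpha\cdot u$ lie in an interval of length $N$. Some subinterval of length $\delta$ contains $\gtrsim N\delta$ of these values. Subtracting one of the corresponding vectors from the others gives $|U_i|\gtrsim N\delta$. In particular, $|U_i|\ge m$ for large $N$.

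For $v^1,w^1\in U_1$, $u^2,w^2\in U_2$ and $u^3,v^3\in U_3$, evaluate the difference above at
\[
x=\big((u^2+u^3)_1,\ (v^3+v^1)_2,\ (w^1+w^2)_3\big),\qquad |x|\le N/10 .
\]
If $v^1=w^1$, $u^2=w^2$ and $u^3=v^3$, then $x=v^1+u^2+u^3$. So $|\alpha\cdot x|\le3\delta$ and the value is $1$.

Conversely, suppose that the value is nonzero, so that $|\alpha\cdot x|\le6\delta$. Define $u^1$, $v^2$ and $w^3$ by $x=\sum_iu^i=\sum_iv^i=\sum_iw^i$. The vectors $d^i=u^i-v^i$ sum to zero and satisfy $d^i_i=0$, $|d^i|\le N$ and $|\alpha\cdot d^i|\le9\delta$. Hence, for some $p\in\Z^3$ with $|p|\le N$,
\[
d^1=(0,p_2,-p_3),\qquad d^2=(-p_1,0,p_3),\qquad d^3=(p_1,-p_2,0),
\]
and $|\alpha_ip_i-\alpha_jp_j|\le9\delta$ for all $i,j$. For large $N$, condition \eqref{eq:dioph} with $\eta/2$ in place of $\eta$ forces $p=0$. Thus $u^i=v^i$ for all $i$, and in the same way $u^i=w^i$.

The difference of the two subtensors is therefore $\mm{|U_2|,|U_3|,|U_1|}$. It remains to keep $m$ elements of each $U_i$.
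\end{proof}

\begin{corollary}\label{cor:equiv}
Fix $f\ge1$ and consider all crystals $S$ with at most $f$ cutting planes. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\omega=2$.
\item[(ii)] $\cost\mathbf P_S\le N^{1+o(1)}\rank\mathbf P$, uniformly in $S$ and $\mathbf P$.
\item[(iii)] $\rank\mathbf P_S\le N^{1+o(1)}\rank\mathbf P$, uniformly in $S$ and $\mathbf P$.
\item[(iv)] $\rank\chi_{S_\alpha}\le N^{1+o(1)}$ for $\alpha=(1,\sqrt2,\sqrt3)$.
\end{itemize}
\end{corollary}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i) follow in turn from Theorem~\ref{thm:upper}(C), (M3), Lemma~\ref{lem:factor} and Theorem~\ref{thm:facet}.
\end{proof}

\subsection{The $\varepsilon$-rank of the Newton potential}

The next theorem limits what any rank reduction procedure can achieve on the exact potential at high accuracy.

\begin{theorem}\label{thm:eps}
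Fix $f\ge1$ and a Diophantine vector $\alpha$.

(A) With the maximum taken over all crystals in $[0,N)^3$ with at most $f$ cutting planes,
\[
\sup_{k>0}\ \limsup_{N\to\infty}\frac{\log\max_S\rank_{N^{-k}}\mathbf V_S}{\log N}
=\sup_{k>0}\ \limsup_{N\to\infty}\frac{\log\rank_{N^{-k}}\mathbf V_{S_\alpha}}{\log N}
=\frac{\omega_*}{2}.
\]

(B) Every tensor within $N^{-2}$ of $\mathbf V_{S_\alpha}$ in each entry has all its Tucker ranks at least $N^{1-o(1)}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper}(B) bounds both quantities in (A) by $\omega_*/2$.

For the lower bounds, let $\widetilde{\mathbf V}$ be within $N^{-k}$ of $\mathbf V_{S_\alpha}$. The charges sit at cell centres, so $\mathbf V_{S_\alpha}=\mathbf K*\chi_{S_\alpha}$ on $I^3$, with $\mathbf K$ as in Lemma~\ref{lem:inverse}. This convolution is $O(N^3)$ on all of $\Z^3$.

Truncate the inverse kernel $\mathbf Q$ of that lemma to $|x|\le C_k\log N$, with $C_k$ large, and apply it to $\widetilde{\mathbf V}$. On $[N/4,3N/4]^3$, the result is within $O(N^{-k})$ of $\chi_{S_\alpha}$. It is a linear combination of $O(\log^3N)$ shifts of $\widetilde{\mathbf V}$. By Theorem~\ref{thm:facet}, a sum of $O(\log^3N)$ restrictions of $\widetilde{\mathbf V}$ thus approximates $\mm{m,m,m}$, where $m=\lfloor N^{1/2-2\eta}\rfloor$. The error is $O(N^{-k})$, which is less than $m^{-k}$ for large $N$. Hence
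\[
\rank_{m^{-k}}\mm{m,m,m}\lesssim\log^3N\cdot\rank_{N^{-k}}\mathbf V_{S_\alpha}.
\]
As $N$ grows, $m$ takes all large values. Letting $\eta\to0$ proves (A). For $k=2$, the approximation to $\mm{m,m,m}$ has all its Tucker ranks equal to $m^2$, which proves (B).
\end{proof}

\section{Conclusions}

For polyhedral crystals with a bounded number of facets and spacing at least one mesh width, the worst-case growth of the canonical rank under lattice summation is $N^{\omega/2+o(1)}$. The same exponent governs the number of operations needed to integrate the sum against a separable function. Almost every central facet of the cubic lattice attains this bound, and for $n\ge L$ almost every lattice attains the finer bound \eqref{eq:F}. In these examples the Tucker ranks are within $N^{o(1)}$ of the trivial bound $\min\{L^3,N\}$. The bounded ranks of the rectangular case therefore cannot be recovered in either format.

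The constants in our decompositions are large, and we do not claim a practical algorithm. Three questions remain open. The first is whether $\omega_*=\omega$, which would give the exact rank and the $\varepsilon$-rank the same worst-case exponent. The second is whether almost every lattice attains \eqref{eq:F} also for $n<L$. The third concerns curved boundaries, such as those of spherical quantum dots.

\section{Appendix: Approximation and inversion of the Newton kernel}

We write $\gamma_t(s)=\int_s^{s+1}e^{-t^2y^2}\,dy$ for $t>0$.

\begin{lemma}\label{lem:offgrid}
For every $k>0$ there is $C$ such that, for every crystal $S$, the tensor $\mathbf V_S$ is within $N^{-k}$ of a sum of at most $C\log^8N$ tensors $\chi_{J,\kappa}\times_1T_1\times_2T_2\times_3T_3$. The $T_i$ are Toeplitz matrices with entries of modulus at most $N^C$.
\end{lemma}

\begin{proof}
Put $\delta=N^{-k-4}$. Consider the trapezoidal rule for
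\[
\frac1r=\frac2{\sqrt\pi}\int_\R e^{s-r^2e^{2s}}\,ds .
\]
With step $c/\log(1/\delta)$, it has relative error at most $\delta$ for all $r>0$; see \cite{BM}. Keep only the nodes with $|s|\le3\log(1/\delta)$. This leaves a sum $\sum_q\mu_qe^{-t_q^2r^2}$ of $O(\log^2N)$ Gaussians, with $\mu_q>0$ and $\sum_q\mu_q=O(\delta^{-3})$. The sum is at most $2/r$ everywhere, and its relative error is $O(\delta)$ for $\delta\le r\le1/\delta$. Its error integrated over one cell is therefore $O(\delta)$. Since $|S|=O(N^3)$,
\begin{equation}\label{eq:gauss}
\mathbf V_S(x)=\sum_q\mu_q\sum_{\lambda\in S}\ \prod_{i=1}^3\gamma_{t_q}(x_i-\lambda_i)+O(N^3\delta).
\end{equation}

For $j\in\Z$, the entire function $\theta\mapsto\gamma_t(j-\theta)$ has derivative $e^{-t^2(j-\theta)^2}-e^{-t^2(j+1-\theta)^2}$. On the square $|\operatorname{Im}\theta|\le\min\{\operatorname{Re}\theta,1-\operatorname{Re}\theta\}$ we have $\operatorname{Re}\,(j-\theta)^2\ge0$ for every integer $j$. So the function and its derivative are bounded by $2$ there, uniformly in $j$ and $t$.

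On $[0,\delta^4)$ and $[1-\delta^4,1)$, replace the function by a constant. Divide the rest of $[0,1)$ into $O(\log N)$ intervals, each lying within $\rho/4$ of its midpoint $\theta_0$, where $\rho=\frac12\min\{\theta_0,1-\theta_0\}$. On such an interval, $w=e^{\ii(\theta-\theta_0)/\rho}-1$ satisfies $|w|\le1/4$. The inverse map $\theta=\theta_0-\ii\rho\log(1+w)$ sends the disc $|w|\le1/2$ into the square. By Cauchy's estimates, the Taylor polynomial in $w$ of some degree $p=O(\log N)$ has error $O(\delta^4)$. Expanding the powers of $w$, we obtain on each interval
\[
\gamma_t(j-\theta)=\sum_{\nu=0}^pc_\nu(t,j)\,e^{\ii\nu\theta/\rho}+O(\delta^4),\qquad|c_\nu(t,j)|\le4^{p+1}.
\]

Write $\lambda=x'+\theta$ with $x'\in I^3$ and $\theta\in[0,1)^3$, and insert these expansions into \eqref{eq:gauss} with $j=x_i-x_i'$. The error remains $O(N^3\delta)$. Each choice of $q$, of three intervals and of three frequencies gives one term of the stated form.
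\end{proof}

\begin{lemma}\label{lem:inverse}
(a) For every $t>0$, the sequence $(\gamma_t(j-\frac12))_{j\in\Z}$ has a strictly positive symbol. In particular, its finite Toeplitz matrices are positive definite.

(b) Let $\mathbf K(x)=\int_{x+[-1/2,1/2]^3}\|y\|^{-1}dy$ for $x\in\Z^3$. There is $\mathbf Q:\Z^3\to\R$ with $|\mathbf Q(x)|\le Ce^{-c|x|}$, $c>0$, such that $\mathbf Q*\mathbf K$ is the unit mass at the origin.
\end{lemma}

\begin{proof}
Put $s(\xi)=2\sin(\xi/2)/\xi$. By Poisson summation, the symbol in (a) is
\[
\sigma_t(\xi)=\frac{\sqrt\pi}{t}\sum_{j\in\Z}s(\xi+2\pi j)\,e^{-(\xi+2\pi j)^2/(4t^2)} .
\]
For $0<\xi<2\pi$, the terms with $j\ge0$ and the terms with $j\le-1$ form two alternating series. Each has decreasing moduli and a positive first term. Also $\sigma_t(0)=\sqrt\pi/t$. This proves (a).

Now use $1/r=\frac2{\sqrt\pi}\int_0^\infty e^{-t^2r^2}dt$. By (a) and the Fubini--Tonelli theorem, the $\mathbf K(x)$ are the Fourier coefficients of the positive integrable function
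\[
\widehat{\mathbf K}(\xi)=\frac2{\sqrt\pi}\int_0^\infty\prod_i\sigma_t(\xi_i)\,dt
=4\pi\sum_{\mathbf j\in\Z^3}\frac{\prod_is(\xi_i+2\pi j_i)}{\sum_i(\xi_i+2\pi j_i)^2}.
\]
On a complex neighbourhood of $[-\pi,\pi]^3$, the terms with $\mathbf j\ne0$ are holomorphic and have the summable bound $C|\mathbf j|^{-2}\prod_i(1+|j_i|)^{-1}$. So $(\sum_i\xi_i^2)\,\widehat{\mathbf K}(\xi)$ is holomorphic there. It is positive on the cube and equals $4\pi$ at $0$. Hence $1/\widehat{\mathbf K}$ is real analytic on the torus. Its Fourier coefficients $\mathbf Q(x)$ decay exponentially and have the required property.
\end{proof}

\end{document}
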